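# A Counting Proof of the Inertia Theorem for Bordered Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The inertia theorem of Jongen, Möbert, Rückmann, and Tammer relates the inertia of a real symmetric bordered matrix with zero corner block to the inertia of its leading block on the null space of the constraints. We prove it, without rank or regularity assumptions, by a dimension count. The numbers of positive, negative, and zero eigenvalues each satisfy an immediate upper bound. The three bounds add up to the order of the matrix, so all of them are attained. The proof uses no block elimination, Schur complement, generalized inverse, or limit, and it does not invoke Sylvester's law. We also give short proofs of a companion theorem on matrix extensions and of a known inertia formula for a subspace, which we apply to one-parameter families.

## 1. INTRODUCTION

In [7], H. Th. Jongen, T. Möbert, J. Rückmann, and K. Tammer determined the inertia of

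$$
M=\begin{pmatrix}A&B\\ B^T&0\end{pmatrix}, \tag{1.1}
$$

where $A$ is symmetric and $B$ is arbitrary, in terms of the restriction of $A$ to $\operatorname{Ker}(B^T)$. In constrained optimization, their formula links the full Hessian of the Lagrangian to the reduced Hessian. Here the inertia $\operatorname{In}(K)=(\rho(K),\eta(K),\theta(K))$ of a symmetric matrix $K$ lists how many of its eigenvalues are positive, negative, and zero.

Earlier, S.-P. Han and O. Fujiwara [5] had obtained the formula when the restriction is nonsingular, and N. I. M. Gould [4] when $B$ has full column rank. The proof in [7] is due to J. Stoer and is close to an argument of Y. Chabrillac and J.-P. Crouzeix [1]. It constructs a congruence that brings $M$ to block diagonal form. J. H. Maddocks [8] treated the subject through restricted quadratic forms, and Y. Tian [12] gave the formula in terms of Moore–Penrose inverses.

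In Section 2 we show that no congruence has to be constructed, because three one-sided estimates already force the result. The ingredients are classical:

- The estimates for $\rho$ and $\eta$ are instances of the Cauchy–Poincaré inclusion principle (see [14, inequality (2)]).
- The estimate for $\theta$ comes from the usual computation that tests $M$ for nonsingularity (see, for example, [11, Proposition 1]).
- Turning inequalities into equalities by counting is familiar from proofs of Sylvester's law. Relations between inertias and kernels of submatrices were studied by J. Dancis [3].

Our contribution is the observation that these estimates alone prove the full theorem. We have not found this proof in the literature.

Sections 3 and 4 are supplements, and Section 2 does not depend on them. In Section 3 we prove the extension theorem of [7] directly. In Section 4 we apply the count to an arbitrary subspace and to the family $A+\gamma B$.

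All matrices are real, and $\perp$ refers to the standard inner product.

## 2. THE INERTIA THEOREM

We keep the notation of [7]. A *basis matrix* for a subspace $L\subset\mathbb R^n$ is a matrix $V$ whose columns are a basis of $L$. For a symmetric $(n,n)$ matrix $K$ we put

$$\operatorname{In}(K/L)=\operatorname{In}(V^TKV),$$

with the value $(0,0,0)$ if $L=\{0\}$. The choice of $V$ does not matter. The proof below does not presuppose this, since it works for every $V$.

**Theorem 2.1** (Inertia theorem [7, Theorem 2.1]). *Let $A$ be a symmetric $(n,n)$ matrix, let $B$ be an $(n,m)$ matrix of rank $k$, and let $M$ be given by (1.1). Then*

$$
\operatorname{In}(M)=\operatorname{In}\bigl(A/\operatorname{Ker}(B^T)\bigr)+(k,\;k,\;m-k). \tag{2.1}
$$

We use only the spectral theorem and the elementary dimension formulas for subspaces and linear maps.

*Proof.* Let $V$ be a basis matrix for $\operatorname{Ker}(B^T)$, and let $(\rho,\eta,\theta)$ be the inertia of $H=V^TAV$, so that $\rho+\eta+\theta=n-k$. On each side of (2.1) the three entries add up to $n+m$. It therefore suffices to show

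$$
\rho(M)\le\rho+k,\qquad \eta(M)\le\eta+k,\qquad \theta(M)\le\theta+m-k. \tag{2.2}
$$

Since $B^TV=0$, every vector $w=(Vz,y)$ satisfies $w^TMw=z^THz$. Let $y$ range over $\mathbb R^m$, and $z$ over the span of the eigenvectors of $H$ with eigenvalues $\le0$. Then $w$ ranges over a subspace of codimension $\rho+k$ on which $w^TMw\le0$. This subspace meets the span of the eigenvectors of $M$ with positive eigenvalues only in $0$. Hence $\rho(M)\le\rho+k$. Reversing the signs gives $\eta(M)\le\eta+k$.

If $(x,y)\in\operatorname{Ker}(M)$, then $B^Tx=0$ and $Ax+By=0$. The first equation gives $x=Vz$ for a unique $z$. The second, multiplied by $V^T$, gives $Hz=0$. So $(x,y)\mapsto z$ maps $\operatorname{Ker}(M)$ linearly into $\operatorname{Ker}(H)$, with kernel $\{0\}\times\operatorname{Ker}(B)$ of dimension $m-k$. Hence $\theta(M)\le\theta+m-k$. ∎

**Remark 2.1.** For comparison, the shortest earlier proof known to us is the congruence argument of [1, 7], which can be condensed to four steps.

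1. Bring $B$ to rank normal form. That is, choose coordinates $x=(u,v)$ and $y=(s,t)$, with $u,s\in\mathbb R^k$, in which $x^TBy=u^Ts$. Transform and partition $A$ accordingly.
2. Substitute $s'=2s+A_{11}u+2A_{12}v$. The quadratic form of $M$ becomes $v^TA_{22}v+u^Ts'$.
3. Change variables again to write $u^Ts'$ as a sum of $k$ positive and $k$ negative squares.
4. Identify $A_{22}$ with the restriction of $A$, and apply Sylvester's law.

The counting proof needs none of these changes of variables, and the blocks $A_{11}$ and $A_{12}$ never appear. It does not exhibit the $k$ additional positive and negative directions, nor does it lift null vectors of $H$ to null vectors of $M$. Their existence follows from the count. Sylvester's law is itself the special case $B=0$, in which $V$ is any nonsingular matrix. Thus the whole theorem costs little more than the law that the congruence argument cites in its last step. That argument remains the appropriate one when an explicit factorization of $M$ is wanted.

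The third entry of (2.1) gives the usual nonsingularity criterion.

**Corollary 2.2** [5, 7]. *The matrix $M$ is nonsingular exactly when $\operatorname{rank}(B)=m$ and $\theta(A/\operatorname{Ker}(B^T))=0$.*

## 3. MATRIX EXTENSIONS AND THE SCHUR COMPLEMENT

Let $A$ and $B$ be as in Theorem 2.1, and let $C$ be an $(n,p)$ matrix. For $J\subset\{1,\dots,p\}$, let $C(J)$ consist of the columns of $C$ with indices in $J$, and put

$$
\tilde M(J)=\begin{pmatrix}A&B&C(J)\\-B^T&0&0\\-C(J)^T&0&0\end{pmatrix}. \tag{3.1}
$$

The next theorem is used in [7] to identify Kojima's strong stability with Robinson's strong regularity when the gradients of the binding constraints are linearly independent.

**Theorem 3.1** [7, Theorem 3.1]. *The following are equivalent:*

(i) *The determinants $\det\tilde M(J)$, $J\subset\{1,\dots,p\}$, are all nonzero and have the same sign.*

(ii) *$\tilde M(\emptyset)$ is nonsingular, and its Schur complement $S$ in $\tilde M(\{1,\dots,p\})$ is positive definite.*

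The proof in [7] combines the inertia theorem with a lemma on chains of subspaces. Two textbook facts suffice instead. The first is Schur's formula [2]: for nonsingular $W$,

$$
\det\begin{pmatrix}W&X\\Y&Z\end{pmatrix}=\det W\,\det(Z-YW^{-1}X),
$$

where $Z-YW^{-1}X$ is the Schur complement of $W$. The second is that a symmetric matrix is positive definite if and only if all its principal minors are positive [6, Chapter 7]. Principal minors of the Schur complement already occur in S. M. Robinson's work [10], and we claim no novelty for this argument.

*Proof.* Both statements imply that $\tilde M=\tilde M(\emptyset)$ is nonsingular, so assume this. Put

$$
D=\begin{pmatrix}I_n&0\\0&-I_m\end{pmatrix},\qquad E=\begin{pmatrix}C\\0\end{pmatrix}.
$$

Then $\tilde M=DM$ and $D^{-1}E=E$, so $S=E^T\tilde M^{-1}E=E^TM^{-1}E$ is symmetric. The Schur complement of $\tilde M$ in $\tilde M(J)$ is the principal submatrix $S_{JJ}$. Hence

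$$
\det\tilde M(J)=\det\tilde M\,\det S_{JJ}.
$$

Thus (i) says that all principal minors of $S$ are positive, which is (ii). ∎

## 4. ON THE INERTIA OF A ONE-PARAMETER FAMILY

Now let $A$ and $B$ be symmetric $(n,n)$ matrices, and let $P(\gamma)=A+\gamma B$ for $\gamma\in\mathbb R$. Write $K[L]$ for the image of a subspace $L$ under a matrix $K$.

The study of $P(\gamma)$ in [7] starts from a formula of Han and Fujiwara [5, Theorem 2.3], which is the case $d=0$ of the next lemma. The general case is also known; see [8], [9, Proposition A.3], and [13, formula (1)]. We include it because the same count proves it.

**Lemma 4.1.** *Let $K$ be a symmetric $(n,n)$ matrix and $L\subset\mathbb R^n$ a subspace. Put $L'=K[L]^\perp$ and $d=\theta(K/L)-\dim(L\cap\operatorname{Ker}(K))$. Then*

$$
\operatorname{In}(K)=\operatorname{In}(K/L)+\operatorname{In}(K/L')+\bigl(d,\;d,\;-d-\theta(K/L)\bigr). \tag{4.1}
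$$

*Proof.* If $V$ is a basis matrix for a subspace $X$, then $V^TKVz=0$ means $Vz\perp K[X]$. Hence $\theta(K/X)=\dim(X\cap K[X]^\perp)$. Put

$$t=\theta(K/L)=\dim(L\cap L'),\qquad e=\dim(L\cap\operatorname{Ker}(K)),$$

so that $d=t-e$. Since $\dim K[L]=\dim L-e$, we have $\dim L+\dim L'=n+e$. It follows that $L+L'$ has codimension $d$, and that on each side of (4.1) the entries add up to $n$. So it suffices to prove "$\le$" in each entry.

As in Section 2, choose subspaces $N\subset L$ and $N'\subset L'$ on which the quadratic form of $K$ is nonpositive, of codimension $\rho(K/L)$ in $L$ and $\rho(K/L')$ in $L'$. Since $x^TKx'=0$ for $x\in L$ and $x'\in L'$, the form is nonpositive on $N+N'$. Therefore

$$
\rho(K)\le\operatorname{codim}(N+N')\le\rho(K/L)+\rho(K/L')+d.
$$

Reversing the signs gives the bound for $\eta(K)$.

Finally, $L\cap L'$ and $\operatorname{Ker}(K)$ both lie in $L'\cap K[L']^\perp$, and their intersection is $L\cap\operatorname{Ker}(K)$. Hence $t+\theta(K)-e\le\theta(K/L')$, that is, $\theta(K)\le\theta(K/L')-d$. ∎

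**Corollary 4.2.** *Let $L=\operatorname{Ker}(B)$ and $d=\theta(A/L)-\dim(L\cap\operatorname{Ker}(A))$. Then, for every $\gamma\in\mathbb R$,*

$$
\operatorname{In}(P(\gamma))=\operatorname{In}\bigl(P(\gamma)/A[L]^\perp\bigr)+\operatorname{In}(A/L)+\bigl(d,\;d,\;-d-\theta(A/L)\bigr).
$$

*Proof.* Apply Lemma 4.1 to $K=P(\gamma)$, noting that $P(\gamma)x=Ax$ for all $x\in L$. ∎

The hypothesis $L\cap A[L]^\perp\subset\operatorname{Ker}(A)$ of [7, Theorem 4.2] says exactly that $d=0$, so that theorem is a special case.
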